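# Exact Optimal Resource Allocation over All Paths with Finitely Many Floods of Link Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Elastic sessions with strictly concave utilities share a network whose links have strictly convex costs with positive slope. Loops are avoided by flooding one weight per link and forwarding only to neighbors that are strictly closer to the destination. Between floods, rates and routing fractions settle at the optimum for the current forwarding sets, and each link learns its price. We ask how many floods are needed to reach the optimum over *all* paths when the weights are computed from these prices. Let $n$ be the number of links plus the number of possible source-destination pairs. Let $\kappa\ge1$ be a known bound on the price difference between two paths with the same ends, in units of the least link price. If each link moves its weight a fraction $\theta\le1/(\kappa+1)$ of the way to its price, the network is *exactly* optimal after $O(n\theta^{-1}\log(\kappa n))$ floods and remains so. For every $\theta>1/\kappa$ it can cycle forever. Any continuous, monotone mean of weight and price needs $\Omega(\kappa)$ floods in the worst case. A rule that uses all past prices needs only $O(n^2\log(\kappa n))$ floods, although we do not bound its computation. Every deterministic rule needs $\Omega(n)$ floods in the worst case. The upper bounds depend on the utilities and costs only through $\kappa$.**

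***Index Terms*—Optimal routing, optimal rate control, loop-free multipath routing, link-state protocols, finite convergence.**

## I. Introduction

Take a strongly connected digraph $\mathcal G(\mathcal N,\mathcal L)$ carrying a set $\mathcal S$ of elastic sessions. Session $s$ has rate $x_s$ and utility $U_s$. Link $l$ has load $w_l$ and congestion cost $\phi_l$. Nair and Manjunath [1] give a distributed algorithm that maximizes

$$f:=\sum_{s\in\mathcal S}U_s(x_s)-\sum_{l\in\mathcal L}\phi_l(w_l) \tag{1}$$

over the rates and the fractions in which each node splits its traffic for each destination. The sets of permitted next hops are an input to their algorithm. To make these sets loop-free, they propose flooding a vector $\omega$ of positive link weights and letting node $i$ forward traffic for destination $k$ to

$$N_\omega(i,k):=\{j:(i,j)\in\mathcal L,\ H_\omega(j,k)<H_\omega(i,k)\}, \tag{2}$$

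where $H_\omega$ is the shortest path distance.

The algorithm then finds the best operating point within these sets, which may be poor. Under hop count weights, for instance, a thin direct link shuts out a wide two-hop path. How to choose the weights is left open in [1]. However, the algorithm itself produces a positive number for every link, namely its price. This paper asks what happens when the prices are fed back as weights, and how many floods it takes to remove the loss caused by (2).

With $n$ and $\kappa$ as in the abstract, and with prices allowed to equilibrate between floods, our results are as follows.

1) Averaging weight and price at each link, with a fixed gain $\theta\le1/(\kappa+1)$, gives the exact optimum over all paths from flood $n\lceil\theta^{-1}\ln(2\kappa n)\rceil$ onward (Theorem 1). With diminishing gains, finite convergence needs neither knowledge of $\kappa$ nor exact prices (Theorem 2).
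2) Every gain $\theta>1/\kappa$ cycles on some network with one session (Theorem 3). The worst-case averaging window $1/\theta$ is thus determined to within one flood.
3) Replacing the average by another continuous, monotone mean cannot avoid $\Omega(\kappa)$ floods (Theorem 4).
4) A rule that uses the whole price history stops at the exact optimum after $O(n^2\log(\kappa n))$ floods (Theorem 5). It is not told the rates, the utilities or the costs.
5) Every deterministic rule needs $\Omega(n)$ floods on some network with one session and $\kappa=O(n^2)$ (Theorem 6).

We first interpret $\kappa$ and review earlier work. Section II states the problem and Section III develops the common tools. Sections IV and V treat updates that are local to a link, and Section VI treats general rules. Section VII describes the information that must be exchanged.

### A. An interpretation of $\kappa$

Take the M/M/1 cost $\phi_l(w)=w/(c_l-w)$, whose price is $c_l/(c_l-w)^2$. Suppose that simple paths have at most $h$ links and that no equilibrium utilization exceeds $\rho<1$. We may then take

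$$\kappa=\frac{h}{(1-\rho)^2}\cdot\frac{\max_lc_l}{\min_lc_l}.$$

So $\kappa$ is large in heterogeneous or heavily loaded networks, where the difference between $\kappa$ and $\log\kappa$ floods matters most. On the other hand, $\kappa$ does not measure how small an optimal path flow can be. Our bounds are unaffected if these flows differ by arbitrarily many orders of magnitude.

### B. Background and Relation to Previous Work

The closest work is that of Vutukury and Garcia-Luna-Aceves [2]. They build loop-free next-hop sets from long-term link costs by a distance comparison like (2), and split traffic within them on a faster timescale. Their scheme is proposed as an approximation to minimum-delay routing, and its closeness to the optimum is assessed by simulation. We show that this architecture is exact after finitely many floods, provided that the inner problem is solved and the weights are suitably damped.

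Feeding prices back into *single-path* routing is well known to cause oscillation. Bertsekas [3] studies damping by bias and averaging. Wang, Li, Low and Doyle [4] show that a static component in the weights can restore stability, at a cost in utility. Under (2), damping costs nothing in the final operating point.

Gallager's algorithm [5] changes the next hops through per-destination blocking, and Paganini and Mallada [6] combine node-based splitting with congestion control. HALO [7] adapts splitting fractions from link-state information. The optimality guarantees in these papers are asymptotic. Weights whose shortest paths carry an optimal flow are known to exist [8], and the protocols of [9], [10] compute optimal weights from a given traffic matrix. Bush-based methods in transportation [11] alternate equilibration with revision of one acyclic subnetwork per origin. We are not aware of a polynomial bound on the number of such revisions.

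Bhaskar, Ligett, Schulman and Swamy [12] use the ellipsoid method and equilibrium queries to find tolls that induce a given flow. There the demands and the target flow are known, and the latencies are polynomials whose encoding length enters the bound. Here the target is unknown and the functions belong to no parametric family.

Three ideas in our proofs are borrowed. Lemma 2 is a form of the "be the leader" inequality of online learning [13]. Settling large flows before small ones follows the variable-fixing arguments for minimum cost flow [14]. Section VI uses the center of gravity method, which rests on Grünbaum's theorem [15].

## II. Problem Formulation

We make the same assumptions on utilities and costs as [1].

(A1) Each $U_s$ is increasing and twice continuously differentiable on $(0,\infty)$, with $U_s''<0$ and $U_s(0^+)=-\infty$.

(A2) Each $\phi_l$ is twice continuously differentiable on $[0,c_l)$, with $\phi_l'(0)>0$, $\phi_l''>0$ and $\phi_l(c_l^-)=\infty$.

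In [1], the condition $\phi_l'(0)>0$ follows from the requirement that $\phi_l$ be increasing and strictly convex slightly to the left of zero.

Let $\pi(s)$ be the source-destination pair of session $s$. Let $\mathcal O$ be a known set of ordered pairs of distinct nodes that contains every $\pi(s)$. It may be the set of all such pairs. Put

$$n:=|\mathcal L|+|\mathcal O|.$$

Let $R_\pi$ be the set of simple paths joining $\pi$, and let $R=\bigcup_{\pi\in\mathcal O}R_\pi$. For a link vector $\lambda$, write $\lambda(P)=\sum_{l\in P}\lambda_l$. The problem over all paths is

$$\begin{aligned}\text{max.}\quad&f\\ \text{s.t.}\quad&\sum_{s:\pi(s)=\pi}x_s=\sum_{P\in R_\pi}y_P\quad\forall\ \pi\in\mathcal O\\ &w_l=\sum_{P\ni l}y_P<c_l\quad\forall\ l\in\mathcal L\\ &x>0,\quad y\ge0.\end{aligned}\tag{P1}$$

Denote its value by $f^*$.

A path to $k$ is *open* under $\omega$ if each of its links $(i,j)$ has $j\in N_\omega(i,k)$. Otherwise it is *closed*. Shortest paths are open. Let (P2) be (P1) with $y_P=0$ on closed paths, and let $f_\omega$ be its value. Since the sets (2) are acyclic, any flow on open paths is reproduced, in rates and loads, by destination-based fractions. Hence (P2) is the problem solved in [1].

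Both programs have solutions, and strict concavity makes the optimal $(x,w)$ of each unique. Define the price vector $T(\omega)$ by $T_l(\omega)=\phi_l'(w_l)$ at the solution of (P2). This is the limit of the price iterates in [1, Sec. VI]. Define also

$$q_\pi(\omega,\lambda):=\min\{\lambda(P):P\in R_\pi\text{ is open under }\omega\}.$$

With $\lambda=T(\omega)$, the optimality conditions for (P2) give

$$U_s'(x_s)=q_{\pi(s)}(\omega,\lambda),\qquad \lambda(P)=q_\pi(\omega,\lambda)\ \text{ if }P\in R_\pi,\ y_P>0. \tag{3}$$

We call $\omega$ *optimal* if $f_\omega=f^*$.

Prices satisfy $T_l(\omega)\ge\phi_l'(0)>0$. They take finitely many values, because there are finitely many families of sets (2). We choose the unit of $f$ so that all prices are at least 1. A box $\Lambda$ and a number $\kappa$ with the following properties then exist.

(A3) $\Lambda=\prod_l[a_l,b_l]$, where $a_l\ge1$, and $T(\omega)\in\Lambda$ for all $\omega\in\Lambda$. Further, $\kappa\ge1$ and
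$$\lambda(P)-\lambda(P')\le\kappa\qquad\forall\ \lambda\in\Lambda,\ \pi\in\mathcal O,\ P,P'\in R_\pi.$$

For example, $\kappa=(|\mathcal N|-1)\max_lb_l$ will do. Explicit price caps for standard utilities appear in [1, App. C].

In flood $r=0,1,\dots$, the network installs $\omega[r]$ and observes $T(\omega[r])$. A *flooding rule* chooses $\omega[r]$ from $\mathcal G$, $\mathcal O$, $\Lambda$, $\kappa$ and the earlier observations.

## III. Solution Approach

A flood can close paths that are in use, so $f_{\omega[r]}$ need not increase. We measure progress instead by how far the paths of an optimal flow are from being shortest.

For $P\in R_\pi$ and $\omega,\lambda\in\Lambda$, define the *excess* and the *reduced price*

$$E_P(\omega):=\omega(P)-H_\omega(\pi),\qquad G_P(\omega,\lambda):=\lambda(P)-q_\pi(\omega,\lambda).$$

By (A3), $0\le E_P\le\kappa$ and $|G_P|\le\kappa$. If $P$ is open, then $G_P\ge0$.

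Both quantities extend linearly to mixtures of paths. Let $\chi_P\in\{0,1\}^n$ list the pair and the links of $P$, and let $C$ be the convex hull of $\{\chi_P:P\in R\}$. For $z=(X,w)\in C$, put

$$E(z,\omega):=\omega\cdot w-\sum_\pi X_\pi H_\omega(\pi),\qquad G(z,\omega,\lambda):=\lambda\cdot w-\sum_\pi X_\pi q_\pi(\omega,\lambda).$$

These agree with $E_P$ and $G_P$ at $z=\chi_P$, and they obey the same bounds on $C$. The function $E$ is continuous in $\omega$.

*Lemma 1:* If $\omega\in\Lambda$ and $E_P(\omega)<1$, then $P$ is open.

*Proof:* If $P$ ends at $k$, then

$$E_P(\omega)=\sum_{(i,j)\in P}\big(\omega_{(i,j)}+H_\omega(j,k)-H_\omega(i,k)\big).$$

Every term is nonnegative. A link with $j\notin N_\omega(i,k)$ contributes at least $\omega_{(i,j)}\ge1$. ■

The sets (2) therefore already contain a shortest path for every nearby weight vector. This gives our main inequality.

*Lemma 2:* Let $\omega,\lambda\in\Lambda$, $0\le\theta\le1/(\kappa+1)$ and $\omega'=(1-\theta)\omega+\theta\lambda$. Then, for all $z\in C$,

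$$E(z,\omega')\le(1-\theta)E(z,\omega)+\theta G(z,\omega,\lambda). \tag{4}$$

*Proof:* Fix $\pi$, and let $P_0\in R_\pi$ be shortest under $\omega$. If $P\in R_\pi$ is closed under $\omega$, then Lemma 1 and (A3) give

$$\omega'(P)-\omega'(P_0)\ge(1-\theta)-\theta\kappa\ge0.$$

So $H_{\omega'}(\pi)$ is attained on a path that is open under $\omega$. It follows that $H_{\omega'}(\pi)\ge(1-\theta)H_\omega(\pi)+\theta q_\pi(\omega,\lambda)$. Substituting this in the definition of $E$ gives (4). ■

Now fix a solution $(x^*,y^*,w^*)$ of (P1). By Carathéodory's theorem for the cone generated by the $\chi_P$, we may assume that it uses $\nu\le n$ paths. Label them $P_1,\dots,P_\nu$ so that their flows satisfy $y_1\ge\dots\ge y_\nu>0$. If all of them are open, then $\omega$ is optimal.

*Lemma 3:* For every $\omega\in\Lambda$,

$$\sum_{i=1}^\nu y_i\,G_{P_i}(\omega,T(\omega))\le-(f^*-f_\omega)\le0.$$

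*Proof:* Let $(x,w)$ solve (P2), and let $\lambda=T(\omega)$. Concavity and (3) give

$$f^*-f_\omega\le\sum_sq_{\pi(s)}(x_s^*-x_s)-\lambda\cdot(w^*-w).$$

By (3), $\sum_sq_{\pi(s)}x_s=\lambda\cdot w$. What remains on the right is $-\sum_iy_iG_{P_i}$. ■

Lemmas 2 and 3 alone would give a bound that grows with $\log(y_1/y_\nu)$. To remove this dependence, we discard the largest flows one at a time. Define

$$Y_j:=\sum_{i\ge j}y_i,\qquad z^j:=\frac1{Y_j}\sum_{i\ge j}y_i\chi_{P_i}\in C,\qquad 1\le j\le\nu.$$

*Lemma 4:* Let $\omega\in\Lambda$ and $1\le j\le\nu$.

1) If $E(z^j,\omega)<1/\nu$, then $P_j$ is open.
2) If $P_1,\dots,P_{j-1}$ are open, then $G(z^j,\omega,T(\omega))\le0$.

*Proof:* Since $y_j/Y_j\ge1/\nu$, we have $E_{P_j}(\omega)\le\nu E(z^j,\omega)$. Lemma 1 then gives the first claim. For the second, the terms with $i<j$ in Lemma 3 are nonnegative and may be dropped. ■

## IV. Averaging Algorithm

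The simplest rule lets each link average its own weight and price:

$$\omega[r+1]=(1-\theta)\,\omega[r]+\theta\,T(\omega[r]),\qquad\omega[0]\in\Lambda. \tag{5}$$

By (A3), the iterates stay in $\Lambda$.

*Theorem 1:* Assume (A1)–(A3) and $0<\theta\le1/(\kappa+1)$. Then $\omega[r]$ is optimal for every

$$r\ge\nu\left\lceil\theta^{-1}\ln(2\kappa\nu)\right\rceil,$$

where $\nu\le n$. Moreover, the loss summed over all floods satisfies

$$\sum_{r\ge0}\big(f^*-f_{\omega[r]}\big)\le\frac\kappa\theta\sum_sx_s^*.$$

*Proof:* Let $t=\lceil\theta^{-1}\ln(2\kappa\nu)\rceil$. We show by induction on $j$ that $P_j$ is open for all $r\ge jt$.

Suppose that this holds for the indices below $j$. For $r\ge(j-1)t$, Lemmas 2 and 4 give

$$E(z^j,\omega[r+1])\le(1-\theta)E(z^j,\omega[r]).$$

Since $E\le\kappa$, for $r\ge jt$ we obtain $E(z^j,\omega[r])\le\kappa e^{-\theta t}\le1/(2\nu)$. So $P_j$ is open, by Lemma 4. Taking $j=\nu$ proves the first claim.

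Next, Lemmas 2 and 3 give

$$\theta\big(f^*-f_{\omega[r]}\big)\le Y_1\big(E(z^1,\omega[r])-E(z^1,\omega[r+1])\big).$$

Sum over $r$, and use $0\le E\le\kappa$ and $Y_1=\sum_sx_s^*$. ■

In practice $\kappa$ may be unknown, and the inner iterations must be stopped after a finite time. Finite convergence survives both changes, although we lose the uniform bound.

*Theorem 2:* Assume (A1)–(A3). Let

$$\omega[r+1]=(1-\theta[r])\,\omega[r]+\theta[r]\,\lambda[r],$$

where $\omega[0],\lambda[r]\in\Lambda$, $\theta[r]\in(0,1]$, $\theta[r]\to0$ and $\sum_r\theta[r]=\infty$. If

$$\limsup_{r\to\infty}\|\lambda[r]-T(\omega[r])\|_\infty<\frac{y_\nu}{2|\mathcal N|Y_1},$$

then $\omega[r]$ is optimal for all large $r$.

*Proof:* The function $G(z,\omega,\cdot)$ is $2|\mathcal N|$-Lipschitz in the maximum norm. By Lemma 3, there is a $\delta<y_\nu/Y_1$ such that $G(z^1,\omega[r],\lambda[r])\le\delta$ for all large $r$. Also, $\theta[r]\le1/(\kappa+1)$ for all large $r$. Lemma 2 then gives

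$$E(z^1,\omega[r+1])-\delta\le(1-\theta[r])\big(E(z^1,\omega[r])-\delta\big).$$

Hence $\limsup_rE(z^1,\omega[r])\le\delta$. Since $E_{P_i}\le(Y_1/y_\nu)E(z^1,\cdot)$, eventually every $E_{P_i}$ is below 1. Lemma 1 completes the proof. ■

In particular, flooding the running average of the equilibrium prices, with $\theta[r]=1/(r+2)$, needs no parameter at all.

## V. Limits of Link-Local Updates

The restriction on $\theta$ in Theorem 1 is nearly necessary.

*Theorem 3:* Let $\kappa>1$ and $1/\kappa<\theta\le1$. There are a network with one session and logarithmic utility, satisfying (A1)–(A3) with this $\kappa$, and an $\omega[0]\in\Lambda$, for which (5) is periodic and never optimal.

We prove this in Appendix B. The network consists of parallel two-hop paths that are closed in rotation. For example, take $\theta=1/2$, $\kappa=2.6$ and three paths of weights $(3.05,\,3.75,\,4.10)$. Suppose that each first link has weight between 1 and 1.05, so that only the third path is closed. If the path prices are $(4.45,\,4.45,\,2)$, the next weights are $(3.75,\,4.10,\,3.05)$. The roles have simply rotated.

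The largest safe gain makes the bound of Theorem 1 proportional to $\kappa$, up to a logarithm. One might hope to do better with a geometric mean, or with a weight that rises quickly and falls slowly. The next result rules this out.

*Theorem 4:* Let $\kappa>9$. Let $\Gamma:[1,\kappa]^2\to[1,\kappa]$ be continuous and nondecreasing in each argument, with $\Gamma(u,u)=u$. Suppose that every link uses

$$\omega_l[r+1]=\Gamma\big(\omega_l[r],T_l(\omega[r])\big).$$

There are a network with four nodes and one session, satisfying (A1)–(A3) with this $\kappa$, and an $\omega[0]\in\Lambda$, for which $\omega[r]$ is not optimal for any $r<(\kappa-9)/4$.

The proof is also in Appendix B.

## VI. Cutting-Plane Algorithm

We now reduce the dependence on $\kappa$ to a logarithm. Lemma 4 says that each flood supplies a linear inequality for the unknown point $z^j$, provided that the larger flows have open paths. We keep a convex set of candidates for each $z^j$. The weights are chosen so that the next inequality is valid for one of these points and also cuts off the centroid of its set.

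Assume that $|R|\ge2$, since otherwise every $\omega$ is optimal. Volumes and centroids are taken in the affine hull of $C$, whose dimension is at most $n$. Put

$$\epsilon:=\frac1{3n(n+1)},\qquad K:=\frac\kappa\epsilon.$$

Start with $C_1=\dots=C_n=C$. Each flood proceeds as follows.

1) Let $\hat z_j$ be the centroid of $C_j$, and define
$$\Psi_j(\omega):=K^{-j}\big(E(\hat z_j,\omega)-\epsilon\big),\qquad\Psi:=\max_{1\le j\le n}\Psi_j.$$
Install a minimizer $\omega$ of $\Psi$ over $\Lambda$.
2) If $\Psi(\omega)\le0$, stop.
3) Otherwise observe $\lambda=T(\omega)$. Choose an index $j$ with
$$\Psi_j(\omega)=\Psi(\omega)\quad\text{and}\quad G(\hat z_j,\omega,\lambda)>\epsilon. \tag{6}$$
Replace $C_j$ by $C_j\cap\{z:G(z,\omega,\lambda)\le\epsilon\}$.

Ties are broken by a fixed convention.

*Lemma 5:* If $\Psi(\omega)>0$, then some index satisfies (6).

*Proof:* Suppose that none does, and let $\omega'=(1-\theta)\omega+\theta\lambda\in\Lambda$ for a small $\theta>0$. For each $j$ that attains the maximum, $G(\hat z_j,\omega,\lambda)\le\epsilon$. Lemma 2 then gives $\Psi_j(\omega')\le(1-\theta)\Psi_j(\omega)<\Psi(\omega)$. For every other $j$, continuity gives $\Psi_j(\omega')<\Psi(\omega)$ when $\theta$ is small enough. This contradicts the choice of $\omega$. ■

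The algorithm does not know $\nu$. For the analysis, we set $z^j:=z^\nu$ for $\nu<j\le n$.

*Lemma 6:* At all times, and for every $j$,

$$C_j\supseteq(1-K^{-1})z^j+K^{-1}C. \tag{7}$$

*Proof:* The inclusion holds initially. Suppose that it holds at the start of a flood, so that each $C_i$ has full dimension and contains $z^i$. The function $E(\cdot,\omega)$ is linear and nonnegative on $C_i$. Property 2 in Appendix A and Lemma 4 therefore give, for $i\le\nu$,

$$E(\hat z_i,\omega)\le2\epsilon\ \Rightarrow\ E(z^i,\omega)\le2(n+1)\epsilon<\frac1\nu\ \Rightarrow\ P_i\text{ is open}. \tag{8}$$

Let $j$ be the index chosen in Step 3. For $i<j$, the inequality $\Psi_i(\omega)\le\Psi_j(\omega)$ yields

$$E(\hat z_i,\omega)-\epsilon\le K^{i-j}\big(E(\hat z_j,\omega)-\epsilon\big)\le\kappa/K=\epsilon.$$

By (8), $P_i$ is open for all $i\le\min\{j-1,\nu\}$. Lemma 4 now gives $G(z^j,\omega,\lambda)\le0$. Since $G\le\kappa$ on $C$, we have $G\le\kappa/K=\epsilon$ on the right-hand side of (7). The cut thus preserves (7). ■

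*Theorem 5:* Under (A1)–(A3), the algorithm stops after at most

$$1+3n^2\ln\big(3\kappa n(n+1)\big)$$

floods, and its last weight vector is optimal.

*Proof:* By (6), a cut of $C_j$ removes a closed halfspace that contains its centroid. By Property 1 in Appendix A, it multiplies the volume of $C_j$ by at most $1-1/e$. By Lemma 6, this volume never falls below $K^{-n}\operatorname{vol}(C)$. So $C_j$ is cut at most

$$\frac{n\ln K}{\ln\big(e/(e-1)\big)}\le3n\ln K$$

times. Every flood except the last cuts one of the $n$ sets, which gives the bound.

When the algorithm stops, $E(\hat z_i,\omega)\le\epsilon$ for all $i$. By (8), the paths $P_1,\dots,P_\nu$ are all open. ■

The polynomial dependence on the size of the network cannot be removed.

*Theorem 6:* For every $J\ge1$ there are a graph with $6J+1$ links, a single session and a box $\Lambda$ with $\kappa=3J(6J+1)$ that have the following property. For every deterministic flooding rule, there are capacities and costs, satisfying (A2) and (A3), under which none of $\omega[0],\dots,\omega[J-1]$ is optimal.

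The proof is in Appendix C.

## VII. Protocol for Information Exchange

Both algorithms flood one number per link in each round. Under (5), the transmitting node of link $l$ updates $\omega_l$ from its own price and advertises the result. Every node then computes (2) from the advertised weights.

Under the algorithm of Section VI, links advertise their prices. Every node runs the same deterministic computation and so obtains the same weights. The quantities $q_\pi(\omega,\lambda)$ are shortest distances within the sets (2), and need no further messages.

In neither case do sessions disclose their rates or utilities for the weight update. We assume that all nodes switch to new sets together. Keeping the network loop-free during an unsynchronized switch is a separate problem, addressed for example in [2].

## VIII. Conclusion

Under (A1)–(A3), restricting traffic to neighbors that are closer to the destination need not cause any lasting loss. Once equilibrium prices are fed back as weights, the network reaches the exact optimum over all paths. The number of floods is bounded in terms of the size of the network and the price range alone.

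Several questions remain. Our results do not decide the gains $1/(\kappa+1)<\theta\le1/\kappa$. For general rules there is a gap between $\Omega(n)$ and $O(n^2\log(\kappa n))$, and we do not know whether any dependence on $\kappa$ is necessary. Finally, Theorem 5 counts floods with exact prices, and makes no claim about the time needed to compute the centroids.

## Appendix A
## Centroids of Convex Bodies

Let $Z$ be a compact convex set of dimension $m\ge1$, with centroid $\hat z$. Volumes and halfspaces are taken in its affine hull.

*Property 1* [15]: Every closed halfspace that contains $\hat z$ contains at least a fraction $1/e$ of the volume of $Z$.

*Property 2:* If $\ell$ is affine and nonnegative on $Z$, then $\ell(z)\le(m+1)\ell(\hat z)$ for all $z\in Z$.

*Proof:* The classical Minkowski–Radon inequality [16] states that $\hat z-(z-\hat z)/m\in Z$ for all $z\in Z$. Apply $\ell\ge0$ at this point. ■

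## Appendix B
## Link-Local Updates

### A. A family of networks

The *fan* with $M\ge2$ branches has nodes $o,k,v_1,\dots,v_M$. Branch $Q_m$ consists of an *access link* $(o,v_m)$ and an *exit link* $(v_m,k)$. An unused link $(k,o)$, with price and weight 1, makes the graph strongly connected. There is one session, and $\mathcal O=\{(o,k)\}$. Since $H_\omega(v_m,k)=\omega_{(v_m,k)}$,

$$Q_m\text{ is open}\iff E_{Q_m}(\omega)<\omega_{(o,v_m)}. \tag{9}$$

*Lemma 7:* Prescribe a triple $1\le\alpha<\beta<\gamma$ for the access links, and another such triple for the exit links. There are a logarithmic utility and costs satisfying (A2) such that the following hold for every $\omega>0$.

1) The price of each access or exit link lies in its interval $[\alpha,\gamma]$.
2) The price is $\alpha$ on a closed branch. If exactly one branch is closed, it is $\beta$ on the other branches.
3) If some branch is closed, then $\omega$ is not optimal.

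*Proof:* Give each link capacity $M+1$. For each of the two link types, choose a cost satisfying (A2) with $\phi'(0)=\alpha$, $\phi'(1)=\beta$ and $\phi'(M)=\gamma$. Let $\psi$ be the sum of the two marginal costs, and put $U(x)=(M-1)\psi(1)\log x$.

Suppose that $m$ branches are open. By symmetry and uniqueness, they carry a common load $w>0$. By (3),

$$m\,w\,\psi(w)=(M-1)\psi(1).$$

As $\psi$ is increasing, we have $w\le M-1$ in all cases, and $w=1$ when $m=M-1$. This proves the first two claims. The unique optimal loads of (P1) are positive on all branches, by the same symmetry. This proves the third. ■

### B. Proof of Theorem 3

Let $\sigma=1-\theta$. Since $\theta\kappa>1$, we can choose $M\ge2$ with

$$\frac{1-\sigma^M}{1-\sigma^{M-1}}<\theta\kappa.$$

If $\sigma=0$, take $M=2$ and read $\sigma^0$ as 1. For $\eta>0$, put

$$A=\frac{1+\eta}{1-\sigma^{M-1}},\qquad B=\frac{A(1-\sigma^M)}\theta.$$

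Choose $\eta$ so small that $A(1-\sigma^{M-2})<1$ and $B<\kappa-\eta$. Choose also $0<\delta<\min\{\eta,B\}$.

Apply Lemma 7 with the access triple $(1,\,1+\delta,\,1+\eta)$ and the exit triple $(1,\,1+B-\delta,\,\kappa+1-\eta)$. Let $\Lambda$ be the box formed by the intervals $[\alpha,\gamma]$. Branch prices in $\Lambda$ lie in $[2,\kappa+2]$, so (A3) holds.

Let $\lambda[r]$, for $r\in\mathbb Z$, be the price vector that results when only the branch with index $r$ modulo $M$ is closed. That branch has price 2, and the others have price $2+B$. Define

$$\omega[r]=\theta\sum_{i\ge0}\sigma^i\lambda[r-1-i]\in\Lambda.$$

This sequence has period $M$ and satisfies $\omega[r+1]=\sigma\omega[r]+\theta\lambda[r]$.

For $0\le t\le M-1$, the branch with index $r-1-t$ modulo $M$ has weight

$$2+B-\frac{\theta B\sigma^t}{1-\sigma^M}=2+B-A\sigma^t$$

under $\omega[r]$. Its excess is therefore $A(1-\sigma^t)$. For $t\le M-2$ the excess is less than 1, and the branch is open. For $t=M-1$ the excess is $1+\eta$, and the branch is closed by (9). This last branch has index $r$ modulo $M$.

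Hence $T(\omega[r])=\lambda[r]$, and the sequence solves (5). By Lemma 7, it is never optimal. ■

### C. Proof of Theorem 4

Use the fan with $M=2$ and access triple $(1,3/2,2)$. Let $\Lambda$ have intervals $[1,2]$ for the access links and $[1,\kappa]$ for the exit links. Then (A3) holds for all the exit triples used below. The value $\Gamma(u,v)$ lies between $u$ and $v$, so the iterates stay in $\Lambda$. If the exit weights differ by at least 2, the branch with the heavier exit is closed.

Consider the even integers $u$ with $4\le u\le\kappa-5$. There are at least $(\kappa-9)/2$ of them.

*Case 1: some such $u$ has $\Gamma(u,\kappa)>u+2$ and $\Gamma(u+2,1)\le u$.* By continuity, there are $\beta\in(u,\kappa)$ and $\alpha\in[1,u+2)$ with

$$\Gamma(u,\beta)=u+2,\qquad\Gamma(u+2,\alpha)=u.$$

Monotonicity gives $\beta\ge u+2>\alpha$. Use the exit triple $(\alpha,\beta,\kappa)$, and start the exit weights at $(u,u+2)$. By Lemma 7, they are exchanged in every flood. So one branch is always closed.

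If Case 1 fails, then one of the following two cases holds.

*Case 2: at least half of the values $u$ have $\Gamma(u,\kappa)\le u+2$.* Use the exit triple $(\kappa-1,\kappa-1/2,\kappa)$, and start the exit weights at $(1,\kappa)$. The second weight stays at least $\kappa-1$. The second branch is thus closed until the first weight exceeds $\kappa-3$.

For each of these values $u$, monotonicity shows that a weight at most $u$ is at most $u+2$ one flood later. Before exceeding $\kappa-3$, the first weight must therefore visit each of the disjoint intervals $(u,u+2]$. This takes at least $(\kappa-9)/4$ floods.

*Case 3: at least half of the values $u$ have $\Gamma(u+2,1)>u$.* Use the exit triple $(1,3/2,2)$, and start the exit weights at $(1,\kappa)$. The first weight stays at most 2. The second branch is thus closed as long as the second weight exceeds 4.

For each of these values $u$, a weight above $u+2$ is still above $u$ one flood later. The second weight must therefore visit each of the intervals $(u,u+2]$. This again takes at least $(\kappa-9)/4$ floods. ■

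## Appendix C
## Proof of Theorem 6

The graph has nodes $o_0,\dots,o_J$, joined by $J$ stages. Stage $m$ has two further nodes $v_m^+$ and $v_m^-$. Its links are $(o_{m-1},v_m^\pm)$, $(v_m^\pm,o_m)$, and the two *cross links* $(v_m^+,v_m^-)$ and $(v_m^-,v_m^+)$. Add the link $(o_J,o_0)$. The session runs from $o_0$ to $o_J$, with $U(x)=6Jx+\log x$, and $\mathcal O$ consists of this pair.

Fix a cost $\phi$ satisfying (A2), with capacity $3^{J+1}$, $\phi'(0)=1$ and $\phi'(2\cdot3^J)=2$. Each stage has a hidden sign $\xi=\xi_m$. The links $(o_{m-1},v_m^{-\xi})$ and $(v_m^\xi,o_m)$ are *narrow*. They have capacity $3^m$, and a cost that satisfies (A2) and agrees with $\phi$ on $[0,2\cdot3^{m-1}]$. All other links have cost $\phi$.

We first check (A3). Every simple path of the session has at most $3J$ links. If a solution of (P2) had $x<1$, all link prices would be at most 2. Every path would then have price at most $6J<U'(x)$, contrary to (3). So $x\ge1$. By (3), every loaded link has price at most $U'(x)\le6J+1$, and an idle link has price 1. Thus (A3) holds with $\Lambda=[1,6J+1]^{\mathcal L}$ and $\kappa=3J(6J+1)$, for every choice of signs.

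Next, the optimal rate of (P1) exceeds $2\cdot3^J$. Otherwise the path that follows $o_{m-1},v_m^\xi,v_m^{-\xi},o_m$ in each stage would have price at most $6J<U'(x^*)$. More flow on that path would then increase $f$.

Call stage $m$ *blocked* under $\omega$ if $v_m^{-\xi}\notin N_\omega(v_m^\xi,o_J)$. Every open path then uses a narrow link of that stage. Hence every feasible flow of (P2) has $x<2\cdot3^m$, which has two consequences.

1) The vector $\omega$ is not optimal.
2) All loads lie in the range on which the narrow costs of the later stages agree with $\phi$. So $T(\omega)$ does not depend on $\xi_{m+1},\dots,\xi_J$.

Now run any deterministic rule. When it selects $\omega[m-1]$, at most one cross link of stage $m$ leads strictly closer to $o_J$. Choose $\xi_m$ so that the stage is blocked. By the second consequence, the resulting prices are determined by $\xi_1,\dots,\xi_m$, and they remain correct for every choice of the later signs.

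After $J$ floods all signs are fixed. On the resulting network, none of $\omega[0],\dots,\omega[J-1]$ is optimal. ■
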